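\documentclass[reqno,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Pb}{\mathbb{P}_n^*}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\qb}{q^{\mathrm{bvB}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{A short proof of the Bernstein--von Mises theorem\\ for variational bagging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational bagging averages mean-field variational posteriors over bootstrap samples. Fan, Ohn, Dunson and Lin obtained a Bernstein--von Mises theorem for this average from bootstrap empirical process theory and an earlier variational Bernstein--von Mises theorem. We give a short proof that needs neither. Its tools are the Donsker--Varadhan inequality, Pinsker's inequality and the central limit theorem. Counterexamples show that the printed statement requires two corrections: its testing condition does not make the bagged posterior consistent, and latent variables can change the limiting covariance. When the variational likelihood acts as the likelihood, we prove that the stated limit holds if and only if the bagged posterior is consistent, so the proof covers every such case in which the statement is true. Two moments suffice in place of three, and consistency is automatic for concave models and for regular compact ones. The same argument gives the correct covariance for smooth latent variable models.
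\end{abstract}

\section{Introduction}

Mean-field variational Bayes replaces a posterior by the nearest product distribution, and so discards the dependence between parameters. Fan, Ohn, Dunson and Lin \cite{FODL} restore this dependence by averaging the mean-field solutions of many bootstrap samples. Their main result \cite[Theorem 3.1]{FODL} is a Bernstein--von Mises (BvM) theorem: the average is asymptotically normal, and its covariance is a diagonal mean-field term plus a sandwich term.

Their proof adapts the analysis of bagged posteriors by Huggins and Miller \cite{HM}. It expands the bootstrap log-likelihood uniformly on compact sets, using an empirical process lemma and the bootstrap Donsker theorem \cite[Lemma 19.31, Theorem 23.7]{vdV}. It then invokes the variational BvM theorem of Wang and Blei \cite{WB}, which in turn rests on the misspecified BvM theorem of Kleijn and van der Vaart \cite{KvdV} and on $\Gamma$-convergence. A characteristic function expansion completes the argument. Other routes to the normality of a mean-field posterior need stronger hypotheses. Han and Yang \cite{HY} and Zhang and Yang \cite{ZY} compare Kullback--Leibler (KL) divergences directly, but they assume three derivatives and first establish sub-Gaussian tail bounds. Sheng et al.\ \cite{SWGN} treat strongly log-concave targets.

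Our proof starts from two observations. First, a product distribution conditioned on a box is again a product distribution. The chain rule for KL divergence therefore confines the variational problem to a small cube, with no tail bound and no contraction rate. Second, the variational objective sees the remainder of the log-likelihood only through its average under the variational distribution. One exponential moment controls all such averages, so no supremum of an empirical process is needed. This device, with the truncation that accompanies it, is borrowed from PAC-Bayesian analysis; see Audibert and Catoni \cite{AC}. What remains is a Gaussian computation, a variant of the relaxed triangle inequality of \cite[Lemma 5]{HY}. We never need the limit of the exact posterior.

The theorem of \cite{FODL} cannot be proved word for word, because it is false as printed. Our results are the following.
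\begin{itemize}
\item[1.] When the variational likelihood acts as the likelihood, which is the setting to which \cite{FODL,WB} reduce the problem, the limit stated in \cite{FODL} holds if and only if the bagged variational posterior is consistent (Theorem \ref{thm:main}). For concave models and regular compact models, consistency follows from the other hypotheses (Corollary \ref{cor:cons}).
\item[2.] When smooth latent variables are optimized jointly with the parameter, the same proof gives a normal limit whose diagonal term includes the missing information (Theorem \ref{thm:latent}). Without bagging, this effect was identified in \cite{HY,ZY}.
\item[3.] Two correctly specified models satisfy all the hypotheses of \cite[Theorem 3.1]{FODL} and violate its conclusion. One is inconsistent and the other has a different variance, so neither correction can be omitted.
\end{itemize}

Section \ref{sec:prelim} fixes notation and lists the standard facts we use. Section \ref{sec:main} contains the theorems and the counterexamples. Proofs are in the appendix, where Section \ref{app:main} gives the whole proof of the main theorem.

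\section{Preliminaries}
\label{sec:prelim}

\subsection{Model setup and notation}

The observations $X_1,\dots,X_n$ are i.i.d.\ with law $P_0$ and empirical measure $\Pn$. Given them, $X_1^*,\dots,X_M^*$ are i.i.d.\ from $\Pn$, with empirical measure $\Pb$. We write $Pg=\int g\,dP$. The symbols $E$, $o_P$ and $O_P$ refer to the data and the resampling together.

The model $p(x,z\mid\theta)$, $\theta\in\Theta\subset\mathbb R^d$, may contain a latent variable $z$ and may be misspecified. Throughout, $\theta_0$ is an interior point of $\Theta$ at which the prior density $\pi$ is continuous and positive. This requirement is implicit in \cite{FODL}, where it enters through \cite[Assumption 1]{WB}. Functions of $(\theta,x)$ are taken to be jointly measurable, and the bootstrap posterior is taken to be proper, as it must be for the method to be defined.

We identify a density $q$ on $\mathbb R^d$ with its distribution. We write $E_q$ for integration over $\theta\sim q$, $\Cov_q$ for the covariance matrix of $\theta$, and $q_C$ for $q$ conditioned on a set $C$. For an integrable $f\ge0$, not necessarily normalized, let
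\[
\KL(q,f)=\int q\log(q/f)\ \ge\ -\log\int f .
\]
For a symmetric matrix $A$, let $\|v\|_A^2=v^\top Av$, and let $\tilde A$ be the diagonal part of $A$.

\subsection{Variational Bayes and variational bagging}

Let $q_Z$ range over a fixed class of distributions for one latent variable. The variational log-likelihood $\ell_\theta(x)=\log p_{\textsc{vb}}(x\mid\theta)$ is
\[
\ell_\theta(x)=\sup_{q_Z}L_\theta(x,q_Z),\qquad
L_\theta(x,q_Z)=E_{q_Z}\log\frac{p(x,Z\mid\theta)}{q_Z(Z)} .
\]
Without latent variables it is the ordinary log-likelihood. Put
\[
u_\theta=\ell_\theta-\ell_{\theta_0},\qquad
f(\theta)=\pi(\theta)\exp(M\Pb u_\theta),\qquad \Pi^*=f\Big/\!\int f .
\]
Mean-field variational Bayes minimizes the KL divergence from $q(\theta)\prod_{i}q_{Z_i}(Z_i)$ to the joint posterior given the bootstrap sample, where $q$ is a product density. Minimizing first over the $q_{Z_i}$ leaves, up to an additive constant, the objective
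\begin{equation}
\label{eq:F}
F(q)=\KL(q,f)+M\Pb J_q,\qquad
J_q(x)=\inf_{q_Z}E_q\{\ell_\theta(x)-L_\theta(x,q_Z)\};
\end{equation}
compare \cite[Lemma 1]{HY}. The \emph{gap} $J_q$ is the cost of using a single $q_Z$ for all values of $\theta$. It is nonnegative, and it is concave in $q$ as an infimum of linear functionals.

Let $F_{\min}$ be the infimum of $F$ over product densities. The variational posterior $q^*$ is any measurably chosen product density with $F(q^*)\le F_{\min}+o_P(1)$. Exact minimizers are a special case.

\begin{defn}
\label{def:gap}
The procedure has \emph{no gap} if $J_q=0$ for all $q$ supported in some fixed neighborhood of $\theta_0$.
\end{defn}

There is no gap if the model has no latent variables, or if one $q_Z$ is optimal for all $\theta$ near $\theta_0$. There is also none if $p_{\textsc{vb}}$ is itself used as the likelihood, so that $F(q)=\KL(q,f)$. This is the variational model of \cite{WB}, and we never require $p_{\textsc{vb}}$ to integrate to one.

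The \emph{bagged variational posterior} $\qb$ is the average of $q^*$ over $B$ conditionally independent bootstrap samples. We allow any $B=B_n\to\infty$, and also the complete average $E(q^*\mid X_{1:n})$, which is the one analyzed in \cite{FODL}. Conditional convergence in distribution under $\qb$ means that the $\qb$-expectation of each bounded continuous function of the variable in question converges in probability.

\begin{defn}
A sequence of random distributions on $\Theta$ is \emph{consistent} if, for every $\epsilon>0$, the mass it gives to $\{\|\theta-\theta_0\|>\epsilon\}$ is $o_P(1)$.
\end{defn}

\subsection{Standard facts}

For densities $q,\gamma$ and a function $g$ that is nonnegative or $q$-integrable, Jensen's inequality gives the Donsker--Varadhan inequality
\begin{equation}
\label{eq:DV}
E_qg\le\KL(q,\gamma)+\log E_\gamma e^g .
\end{equation}
Pinsker's inequality states that $\|q-\gamma\|_1^2\le2\KL(q,\gamma)$.

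If $P_0g^2<\infty$, then $\Pb g$ has mean $P_0g$ and variance at most $(M^{-1}+n^{-1})P_0g^2$. By truncation, $\Pb g=P_0g+o_P(1)$ for every integrable $g$ as $n,M\to\infty$. Finally, if $P_0\|g\|^2<\infty$, then for almost every data sequence
\begin{equation}
\label{eq:CLT}
\sqrt M(\Pb-\Pn)g\ \big|\ X_{1:n}\ \overset{d}{\longrightarrow}\ N\bigl(0,\Cov_{P_0}(g)\bigr).
\end{equation}
This is Lindeberg's theorem \cite{BF}, whose condition follows from the strong law for $\|g\|^2\ind\{\|g\|>t\}$, $t\in\mathbb N$.

\section{Asymptotic normality of the bagged variational posterior}
\label{sec:main}

\subsection{Bernstein--von Mises theorem}

Conditions 1--6 below are those of \cite[Theorem 3.1]{FODL}, except that Condition 2 asks for two moments instead of three.

\begin{thm}[BvM theorem for variational bagging]
\label{thm:main}
Suppose that the procedure has no gap, and assume the following.
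\begin{enumerate}
\item For some $\dot\ell$, the ratio $\{u_\theta-(\theta-\theta_0)^\top\dot\ell\}/\|\theta-\theta_0\|$ tends to zero in $P_0$-probability as $\theta\to\theta_0$.
\item For $\theta,\theta'$ in a neighborhood $U$ of $\theta_0$, we have $|\ell_\theta-\ell_{\theta'}|\le m\|\theta-\theta'\|$ almost surely, where $P_0m^2<\infty$.
\item $P_0u_\theta=-\frac12\|\theta-\theta_0\|_V^2+o(\|\theta-\theta_0\|^2)$ for a symmetric matrix $V$.
\item The matrix $V$ is nonsingular.
\item Each $\epsilon>0$ admits tests $\phi_n=\phi_n(X_{1:n})$ with
\[
E\phi_n\to0,\qquad \sup_{\|\theta-\theta_0\|>\epsilon}E\bigl[(1-\phi_n)\exp(n\Pn u_\theta)\bigr]\to0 .
\]
\item $M/n\to c\in(0,\infty)$.
\end{enumerate}
Let $D=P_0\dot\ell\dot\ell^\top$, $\Delta_n=\sqrt n\,V^{-1}(\Pn-P_0)\dot\ell$ and $\vartheta^\dag\sim\qb$. Then
\begin{equation}
\label{eq:BvM}
\sqrt n(\vartheta^\dag-\theta_0)-\Delta_n\ \Big|\ X_{1:n}\ \overset{d}{\longrightarrow}\
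N\Bigl(0,\ \frac1c\tilde V^{-1}+\frac1cV^{-1}DV^{-1}\Bigr)
\end{equation}
if and only if $\qb$ is consistent.
\end{thm}

\begin{rem}
In \cite{FODL}, the limit \eqref{eq:BvM} is asserted without mention of consistency or of the gap. Both issues arise where that proof applies \cite[Theorem 3]{WB} to the bootstrap sample. The tests of Condition 5 concern only the original sample, and the passage to the variational model drops the second term of \eqref{eq:F}. Section \ref{sec:examples} shows that each of these can make the conclusion fail. If dropping that term is harmless, in the sense that the joint solution minimizes $\KL(q,f)$ up to $o_P(1)$, then Theorem \ref{thm:main} applies to the joint solution as it stands.
\end{rem}

Consistency involves no rate, and it often requires no separate verification.

\begin{cor}[Sufficient conditions for consistency]
\label{cor:cons}
Under the hypotheses of Theorem \ref{thm:main}, $\qb$ is consistent, and hence \eqref{eq:BvM} holds, in each of the following cases:
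\begin{enumerate}
\item[(a)] $\Pi^*$ is consistent;
\item[(b)] $\Theta$ is convex and $\theta\mapsto\ell_\theta(x)$ is concave;
\item[(c)] $\Theta$ is compact, $\theta\mapsto\ell_\theta(x)$ is continuous, and $P_0\sup_\theta u_\theta^2<\infty$.
\end{enumerate}
\end{cor}

Case (a) asks for less than condition (v) of \cite[Theorem 3.2]{HM}, which requires the bootstrap posterior to concentrate at rate $M^{-1/2}$. Case (b) covers both worked examples of \cite[Section 3.4]{FODL}. Their Gaussian mean model has no latent variables. In their hard-clustering mixture, the best label does not depend on $\theta>0$, so there is no gap, and $\ell_\theta(x)=-(|x|-\theta)^2/2$ up to a constant.

\subsection{Models with latent variables}

When the best $q_Z$ varies smoothly with $\theta$, the gap is quadratic to leading order.

\begin{assumption}
\label{ass:gap}
There are a $P_0$-integrable function $s$, with positive semidefinite matrix values, and functions $\omega_\delta$, with $P_0\omega_\delta\to0$ as $\delta\downarrow0$, such that
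\[
\bigl|J_q(x)-\tfrac12\tr\{s(x)\Cov_q\}\bigr|\le\omega_\delta(x)\,E_q\|\theta-\theta_0\|^2
\]
for all small $\delta$ and all product densities $q$ supported within distance $\delta$ of $\theta_0$.
\end{assumption}

For example, let $Z$ take finitely many values and let $q_Z$ be unrestricted. Suppose that each $\log p(z\mid x,\theta)$ is continuously differentiable in a fixed ball around $\theta_0$, with gradient bounded by a square-integrable function of $x$. Then Assumption \ref{ass:gap} holds, and $s(x)$ is the Fisher information of $p(\cdot\mid x,\theta)$ at $\theta_0$, that is, the missing information. We verify this in Section \ref{app:latent}.

\begin{thm}[BvM theorem with a quadratic gap]
\label{thm:latent}
Replace the no-gap hypothesis by Assumption \ref{ass:gap}, and let $S=P_0s$. Then Theorem \ref{thm:main} and Corollary \ref{cor:cons} hold with limiting covariance
\[
\frac1c(\tilde V+\tilde S)^{-1}+\frac1cV^{-1}DV^{-1}.
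\]
This equals the covariance in \eqref{eq:BvM} if and only if $S=0$.
\end{thm}

We do not determine the limit for gaps that are neither negligible nor of this form.

\subsection{Illustrating counterexamples}
\label{sec:examples}

Both models below are correctly specified, with $\Theta=\mathbb R$, $\theta_0=0$ and a standard normal prior. The ratio $c\in(0,\infty)$ is arbitrary, $\varphi$ is the standard normal density, and the envelope $m$ has moments of all orders.

\subsubsection{Tests do not give bootstrap consistency}

For each $k\ge1$, cut $(0,1)$ into $k^3$ equal cells, and let $\mathcal A_k$ be the collection of unions of $k$ cells. Then $|\mathcal A_k|=\binom{k^3}{k}\le(ek^2)^k$. Partition $[1,2)$ into intervals $I_{k,A}$ of length $2^{-k}/|\mathcal A_k|$, indexed by $k\ge1$ and $A\in\mathcal A_k$. Define densities on $(0,1)$ by $g_\theta=k^2\ind_A$ for $\theta\in I_{k,A}$, and $g_\theta=1$ for $\theta\notin[1,2)$. An observation is a pair $(Y,W)$ with density
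\[
p(y,w\mid\theta)=\varphi(y-\theta)\,g_\theta(w).
\]
Near zero this is the Gaussian location model, so Conditions 1--4 hold. Condition 5 holds with $\phi_n=\ind\{|\bar Y|>\epsilon/2\}$, because the law of $Y$ does not involve $g_\theta$. Since $d=1$ and there are no latent variables, the exact minimizer is $q^*=\Pi^*$. It is proper because $\sum_k2^{-k}k^{2M}<\infty$.

Now let $k$ be the number of distinct observations in the bootstrap sample. It has mean $n\{1-(1-1/n)^M\}$ and variance at most $n$, so $k/n\to1-e^{-c}<c$ in probability. Some $A\in\mathcal A_k$ contains every $W_i^*$, and therefore
\[
\int_{I_{k,A}}f\ \ge\ \varphi(2)\,(2ek^2)^{-k}\,k^{2M}e^{-2M|\bar Y^*|-2M}
=\exp\{2(M-k)\log k-O_P(n)\}\ \overset{P}{\longrightarrow}\ \infty .
\]
The integral of $f$ outside $[1,2)$ is at most $\exp\{M(\bar Y^*)^2/2\}=O_P(1)$. Hence the mass of $[1,2)$ tends to one under $q^*$, and so under $\qb$. Thus \eqref{eq:BvM} fails.

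\subsubsection{Latent variables change the variance}

Let $Z\mid\theta\sim N(\theta,1)$ and $X\mid Z\sim N(Z,1)$, with $q_Z$ unrestricted. Then $p_{\textsc{vb}}(\cdot\mid\theta)$ is the $N(\theta,2)$ density. Conditions 1--6 hold with $V=D=1/2$ and $\Delta_n=\sqrt n\,\bar X$, so \eqref{eq:BvM} predicts the variance $4/c$.

The joint bootstrap posterior of $(\theta,Z_1,\dots,Z_M)$ is Gaussian. Its mean-field approximation keeps the mean and the diagonal of the precision matrix, which gives
\[
q^*=N\Bigl(\frac{M\bar X^*}{M+2},\ \frac1{M+1}\Bigr).
\]
Here $\qb$ is consistent, but by \eqref{eq:CLT} the limiting variance is $1/c+2/c=3/c$. This agrees with Theorem \ref{thm:latent}, since $J_q=\Cov_q/4$ and $S=1/2$.

\appendix
\section{Proofs}

We take $\theta_0=0$ and $n$ large throughout.

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:main}

Let $r_\theta=u_\theta-\theta^\top\dot\ell$. Conditions 1 and 2 give $\|\dot\ell\|\le m$ and $|r_\theta|\le2m\|\theta\|$ almost surely for $\theta\in U$. (The null set may depend on $\theta$. By Fubini's theorem this is harmless, as we only integrate against densities.) Dominated convergence gives $P_0r_\theta^2=o(\|\theta\|^2)$. By Condition 3, $\theta^\top P_0\dot\ell=P_0u_\theta-P_0r_\theta=o(\|\theta\|)$. Hence $P_0\dot\ell=0$ and
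\begin{equation}
\label{eq:small}
P_0r_\theta^2+\bigl|P_0r_\theta+\tfrac12\|\theta\|_V^2\bigr|=o(\|\theta\|^2).
\end{equation}
Condition 5 is used only through the implication
\begin{equation}
\label{eq:neg}
\theta\ne0\ \text{ and }\ P_0u_\theta^2<\infty\quad\Longrightarrow\quad P_0u_\theta<0 .
\end{equation}
Indeed, $E[(1-\phi_n)e^{n\Pn u_\theta}]\ge P(\Pn u_\theta\ge0)-E\phi_n$, and if $P_0u_\theta\ge0$ the right side is at least $1/2-o(1)$ by the central limit theorem. By \eqref{eq:neg} and Conditions 3 and 4, $V$ is positive definite.

Put $\hat\theta=V^{-1}\Pb\dot\ell=O_P(M^{-1/2})$. Completing the square gives
\begin{equation}
\label{eq:square}
\log f(\theta)=\log\pi(\theta)+\tfrac M2\|\hat\theta\|_V^2-\tfrac M2\|\theta-\hat\theta\|_V^2+R(\theta),
\quad R(\theta)=M\bigl(\Pb r_\theta+\tfrac12\|\theta\|_V^2\bigr).
\end{equation}
We shall compare $q^*$ with the product density
\[
\gamma=N\bigl(\hat\theta,(M\Lambda)^{-1}\bigr),\qquad\Lambda=\tilde V .
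\]

Since $\Delta_n=O_P(1)$, the limit \eqref{eq:BvM} implies consistency. Conversely, suppose that $\qb$ is consistent. Then so is $q^*$, because the two have the same expectation. Choose $\delta_n\to0$ so slowly that $\delta_n\sqrt M\to\infty$ and the cube $C=[-\delta_n,\delta_n]^d$ has $q^*(C)=1-o_P(1)$. Then also $\gamma(C)=1-o_P(1)$. The function $\log f$ is essentially bounded on $C$, so $F(\gamma_C)$ and $F_{\min}$ are finite.

\medskip\noindent
\emph{Step 1: restriction to the cube.}
Split $\mathbb R^d$ into $2^d$ product sets according to which coordinates lie in $[-\delta_n,\delta_n]$. One of them is $C$. Let $w_k$ be their $q^*$-probabilities, omitting zeros, and let $q_k$ be the conditional densities. The $q_k$ have disjoint supports and $J_q$ is concave in $q$, so
\[
F(q^*)\ \ge\ \sum_kw_kF(q_k)+\sum_kw_k\log w_k .
\]
The last sum is $o_P(1)$, because one weight tends to one. Every $q_k$ is a product density, so $F(q_k)\ge F_{\min}$. It follows that $q^*(C)\{F(q_C^*)-F_{\min}\}=o_P(1)$. As $\gamma_C$ is also a product density,
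\begin{equation}
\label{eq:local}
F(q_C^*)\le F(\gamma_C)+o_P(1).
\end{equation}

\medskip\noindent
\emph{Step 2: the remainder is small on average.}
We claim that there are constants $\lambda_n\to\infty$ with
\begin{equation}
\label{eq:expR}
\int_Ce^{\lambda_n|R|}\,\gamma=O_P(1).
\end{equation}
Let $c_n=M/n$. By Taylor's formula there is a constant $K\ge1$ such that $\exp\{c_n(e^y-1)\}\le1+c_n(y+Ky^2)$ for all $n$ and $|y|\le1$. For a function $y$ bounded by one, integrating over the resampling and then over the data gives
\[
Ee^{M\Pb y}=E(\Pn e^y)^M\le Ee^{M\Pn(e^y-1)}=\bigl(P_0e^{c_n(e^y-1)}\bigr)^n\le e^{MP_0(y+Ky^2)} .
\]
Given $g\in L^2(P_0)$, take $y=g\ind\{|g|\le1\}$. Since $g-g^2\ind\{|g|>1\}\le y$ and $y+Ky^2\le g+Kg^2$, we obtain
\[
Ee^{G(g)}\le1,\qquad\text{where }\ G(g)=M\bigl[(\Pb-P_0)g-KP_0g^2-\Pb g^2\ind\{|g|>1\}\bigr].
\]
By \eqref{eq:small}, its left side is at most $\rho_n\|\theta\|^2$ on $C$, for some constants $\rho_n\to0$. Using also $|r_\theta|\le2m\|\theta\|$, we get, for $\theta\in C$ and $\lambda>0$,
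\begin{gather*}
\pm\lambda R(\theta)\le G(\pm\lambda r_\theta)+T_n(\lambda)\,M\|\theta\|^2,\\
T_n(\lambda)=(\lambda+K\lambda^2)\rho_n+4\lambda^2\,\Pb m^2\ind\{2\lambda\sqrt d\,\delta_nm>1\}.
\end{gather*}
For each fixed $\lambda$ we have $ET_n(\lambda)\to0$. Hence $T_n(\lambda_n)=o_P(1)$ if $\lambda_n\to\infty$ slowly enough. Because $\sqrt M\hat\theta=O_P(1)$, there is a constant $\beta>0$ such that
\begin{equation}
\label{eq:gauss}
\gamma(\theta)\le O_P(1)\,M^{d/2}e^{-2\beta M\|\theta\|^2}\quad\text{uniformly in }\theta .
\end{equation}
On the event $T_n(\lambda_n)\le\beta$, the integral in \eqref{eq:expR} is therefore at most
\[
O_P(1)\sum_\pm\int_Ce^{G(\pm\lambda_nr_\theta)}\,M^{d/2}e^{-\beta M\|\theta\|^2}\,d\theta .
\]
Each of these two integrals has expectation at most $\int e^{-\beta\|h\|^2}dh$, which proves \eqref{eq:expR}. Now \eqref{eq:DV}, applied to $\lambda_n|R|\ind_C$, shows that simultaneously for all densities $q$ on $C$,
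\begin{equation}
\label{eq:avg}
E_q|R|\le\lambda_n^{-1}\{\KL(q,\gamma)+O_P(1)\}.
\end{equation}

\medskip\noindent
\emph{Step 3: comparison with the Gaussian.}
Let $q$ be a product density on $C$ with $F(q)<\infty$. Then $\KL(q,\gamma)<\infty$, since $\log(\gamma/f)$ is essentially bounded on $C$. Let $b=E_q\theta-\hat\theta$. We evaluate $\KL(q,f)=\KL(q,\gamma)+E_q\log(\gamma/f)$ by \eqref{eq:square}, \eqref{eq:avg} and the continuity of $\pi$. Uniformly in $q$,
\begin{equation}
\label{eq:expand}
\begin{split}
F(q)=a_n&+\KL(q,\gamma)+\tfrac M2\,b^\top(V-\Lambda)b\\
&+\tfrac M2\tr\{(V-\Lambda)\Cov_q\}+o_P(1)\{1+\KL(q,\gamma)\},
\end{split}
\end{equation}
where $a_n=\log\{\gamma(\hat\theta)/\pi(0)\}-\frac M2\|\hat\theta\|_V^2$ does not depend on $q$. The trace is zero, because $\Cov_q$ is diagonal and $V-\Lambda$ has zero diagonal.

Applying \eqref{eq:DV} to the linear function $Mb^\top\Lambda(\theta-\hat\theta)$ gives $\frac M2\|b\|_\Lambda^2\le\KL(q,\gamma)$. If $\kappa\in(0,1]$ satisfies $\kappa\Lambda\preceq V\preceq\kappa^{-1}\Lambda$, it follows that
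\[
\kappa\,\KL(q,\gamma)\ \le\ \KL(q,\gamma)+\tfrac M2\,b^\top(V-\Lambda)b\ \le\ \kappa^{-1}\KL(q,\gamma).
\]
Since $\KL(\gamma_C,\gamma)=-\log\gamma(C)=o_P(1)$, the upper bound gives
\begin{equation}
\label{eq:value}
F(\gamma_C)=a_n+o_P(1).
\end{equation}
The lower bound and \eqref{eq:local} then give $\{\kappa-o_P(1)\}\KL(q_C^*,\gamma)\le o_P(1)$. By Pinsker's inequality and $q^*(C)=1-o_P(1)$,
\begin{equation}
\label{eq:TV}
\|q^*-\gamma\|_1=o_P(1).
\end{equation}

\medskip\noindent
\emph{Step 4: averaging.}
The distance in \eqref{eq:TV} is bounded, so its expectation tends to zero. We may therefore replace $E(q^*\mid X_{1:n})$ by $E(\gamma\mid X_{1:n})$. Under the latter, $\sqrt n\,\theta-\Delta_n$ has the conditional law of
\[
\sqrt{n/M}\,\bigl\{\Lambda^{-1/2}\xi+V^{-1}\sqrt M(\Pb-\Pn)\dot\ell\bigr\},
\]
where $\xi$ is an independent standard normal vector. By \eqref{eq:CLT}, this converges to the normal law in \eqref{eq:BvM}. Finally, for a bounded function $h$, the average of $E_{q^*}h$ over $B$ resamples has conditional variance at most $\|h\|_\infty^2/B$. So the same limit holds whenever $B\to\infty$. \qed

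\subsection{Proof of Corollary \ref{cor:cons}}

The bounds \eqref{eq:expR} and \eqref{eq:value} did not use consistency. They hold for every $\delta_n\to0$ with $\delta_n\sqrt M\to\infty$. Note that $a_n=\frac d2\log M+O_P(1)$.

In case (a), choose $\delta_n$ so that also $\Pi^*(C)=1-o_P(1)$. Let $\gamma'=N(\hat\theta,(MV)^{-1})$. By \eqref{eq:square}, $f\le O_P(M^{-d/2})e^{|R|}\gamma'$ on $C$. Step 2 used $\gamma$ only through \eqref{eq:gauss}, so it applies to $\gamma'$, and
\[
\int f=\frac1{\Pi^*(C)}\int_Cf=O_P(M^{-d/2}).
\]
With \eqref{eq:value} this gives $\KL(q^*,\Pi^*)\le F(q^*)+\log\int f\le O_P(1)$. A bounded divergence transfers consistency, as in \cite{RS,NWGA}. Indeed, for $A=\{\|\theta\|>\epsilon\}$ and $t>0$, inequality \eqref{eq:DV} applied to $t\ind_A$ gives
\[
q^*(A)\le t^{-1}\{\KL(q^*,\Pi^*)+e^t\,\Pi^*(A)\}.
\]
Letting $n\to\infty$ and then $t\to\infty$ shows that $q^*$, and hence $\qb$, is consistent.

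We reduce (b) and (c) to (a) by Wald's covering argument \cite{Wald}. Fix a small $\epsilon>0$. Let $\Theta_\epsilon=\{\|\theta\|=\epsilon\}\subset U$ in case (b), and $\Theta_\epsilon=\{\theta\in\Theta:\|\theta\|\ge\epsilon\}$ in case (c). On this compact set, $u_\theta$ is continuous in $\theta$ and has a square-integrable envelope. By \eqref{eq:neg} and dominated convergence, each point has a relative neighborhood $N$ with $P_0\sup_{\theta\in N}u_\theta<0$. A finite subcover and the law of large numbers give an $\eta>0$ such that $\sup_{\Theta_\epsilon}\Pb u_\theta\le-\eta$ with probability tending to one. In case (b), concavity and $u_0=0$ extend this bound to all $\|\theta\|\ge\epsilon$. On this event $\int_Af\le e^{-\eta M}$, whereas
\[
\log\int f\ge-F(\gamma_C)=-\tfrac d2\log M+O_P(1).
\]
Hence $\Pi^*(A)=o_P(1)$. \qed

\subsection{Proof of Theorem \ref{thm:latent}}
\label{app:latent}

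Take $\Lambda=\tilde V+\tilde S$ in Section \ref{app:main}. The absence of a gap was used there only for the finiteness of $F(\gamma_C)$ and for \eqref{eq:expand}. By Assumption \ref{ass:gap} and the law of large numbers, uniformly over product densities $q$ on $C$,
\[
M\Pb J_q=\tfrac M2\tr(S\Cov_q)+o_P(1)\,ME_q\|\theta\|^2 .
\]
This is finite, and \eqref{eq:DV} and \eqref{eq:gauss} give $\beta ME_q\|\theta\|^2\le\KL(q,\gamma)+O_P(1)$. Thus \eqref{eq:expand} holds with $V+S-\Lambda$ in place of $V-\Lambda$ inside the trace, and with no other change. That matrix has zero diagonal, so the trace again vanishes. The remainder of Section \ref{app:main} and the proof of Corollary \ref{cor:cons} now apply with the new $\Lambda$. The last assertion holds because a positive semidefinite matrix with zero diagonal is zero. \qed

\medskip\noindent
\emph{Assumption \ref{ass:gap} for finitely many labels.}
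Fix $x$, and define
\[
v_\theta=\Bigl(\log\frac{p(z\mid x,\theta)}{p(z\mid x,0)}\Bigr)_z,\qquad
\psi(v)=\log\sum_zp(z\mid x,0)e^{v_z}.
\]
The Jacobian satisfies $\|\dot v_\theta\|\le m_1(x)$ near zero, with $P_0m_1^2<\infty$. Here $\ell_\theta-L_\theta=\KL(q_Z,p(\cdot\mid x,\theta))$, and minimizing its $q$-average over $q_Z$ gives $J_q=-\psi(E_qv_\theta)$. Since $\psi(v_\theta)=0$,
\[
J_q=E_q\psi(v_\theta)-\psi(E_qv_\theta).
\]
The second and third derivatives of $\psi$ are bounded by constants that depend only on the number of labels. With $H=\nabla^2\psi(0)$, we therefore have
\[
\psi(v)=\nabla\psi(0)^\top v+\tfrac12v^\top Hv+O\bigl(\|v\|^2\min\{1,\|v\|\}\bigr).
\]
The linear terms cancel in $J_q$. Replacing $v_\theta$ by $\dot v_0\theta$ in the quadratic terms yields Assumption \ref{ass:gap} with $s=\dot v_0^\top H\dot v_0$, and with $\omega_\delta$ a constant multiple of
\[
m_1^2\min\{1,m_1\delta\}+m_1\sup_{\|\theta\|\le\delta}\|\dot v_\theta-\dot v_0\| .
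\]
Dominated convergence gives $P_0\omega_\delta\to0$.

\begin{thebibliography}{99}

\bibitem{AC} J.-Y. Audibert and O. Catoni. Linear regression through PAC-Bayesian truncation. arXiv:1010.0072, 2010.

\bibitem{BF} P. J. Bickel and D. A. Freedman. Some asymptotic theory for the bootstrap. \emph{Annals of Statistics}, 9:1196--1217, 1981.

\bibitem{FODL} S. Fan, I. Ohn, D. Dunson and L. Lin. Variational bagging: a robust approach for Bayesian uncertainty quantification. arXiv:2511.20594, 2025.

\bibitem{HY} W. Han and Y. Yang. Statistical inference in mean-field variational Bayes. arXiv:1911.01525, 2019.

\bibitem{HM} J. H. Huggins and J. W. Miller. Robust inference and model criticism using bagged posteriors. arXiv:1912.07104, 2019.

\bibitem{KvdV} B. J. K. Kleijn and A. W. van der Vaart. The Bernstein--von Mises theorem under misspecification. \emph{Electronic Journal of Statistics}, 6:354--381, 2012.

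\bibitem{NWGA} H. D. Nguyen, J. Westerhout, T. Guilmeau and J. Arbel. Consistency of variational approximations under bounded Kullback--Leibler divergence. arXiv:2606.13230, 2026.

\bibitem{RS} K. Ray and B. Szab\'o. Variational Bayes for high-dimensional linear regression with sparse priors. \emph{Journal of the American Statistical Association}, 117:1270--1281, 2022.

\bibitem{SWGN} S. Sheng, B. Wu, A. Gonz\'alez-Sanz and M. Nutz. Stability of mean-field variational inference. arXiv:2506.07856, 2025.

\bibitem{vdV} A. W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem{Wald} A. Wald. Note on the consistency of the maximum likelihood estimate. \emph{Annals of Mathematical Statistics}, 20:595--601, 1949.

\bibitem{WB} Y. Wang and D. M. Blei. Variational Bayes under model misspecification. In \emph{Advances in Neural Information Processing Systems}, 2019. arXiv:1905.10859.

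\bibitem{ZY} Y. Zhang and Y. Yang. Bayesian model selection via mean-field variational approximation. arXiv:2312.10607, 2023.

\end{thebibliography}

\end{document}
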